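# How Many Running Sums Does Kullback-Leibler Maillard Sampling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed bandits with rewards in $[0,1]$. Kullback-Leibler Maillard Sampling (KL-MS), analyzed by Qin, Jun and Zhang, keeps one running sum per arm. It is asymptotically optimal for Bernoulli rewards, but not for general bounded rewards. We determine how far it can be improved by keeping the sums of $d$ continuous functions of the reward. For each choice of functions, we prove a regret lower bound for policies of Maillard or index type, and we match it with an extension of KL-MS that retains the sub-UCB and adaptive worst-case guarantees. For these policies, coming within a factor $1+\varepsilon$ of the Burnetas–Katehakis bound whenever the best mean is at most $1-\eta$ takes
$$(1+o(1))\,\frac1{2\pi^2}\ln\frac1\varepsilon\,\ln\frac1{\varepsilon\eta^2}$$
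sums as $\varepsilon\to0$, uniformly in $\eta$. In contrast, for fixed $\eta$ it takes $\Theta(\varepsilon^{-1/2})$ empirical moments.

## 1 Introduction

In a stochastic bandit, a learner picks an arm $I_t\in[K]$ in each round $t$ and receives a reward $y_t$ drawn from that arm's unknown law $\nu_{I_t}$. Let $\mu_a$ be the mean of $\nu_a$, let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$, and let $N_{T,a}$ count the pulls of arm $a$ in $T$ rounds. The regret is $\mathrm{Reg}(T)=\sum_a\Delta_a\mathbb E N_{T,a}$. For rewards in $[0,1]$, the best possible asymptotic regret is $C^*\ln T$ [8, 12], where
$$C^*=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{KL}_{\inf}(\nu_a,\mu^*)}.$$

The classical policies that attain $C^*$ use the whole empirical distribution of each arm. Many popular policies instead keep one or two running sums. KL-MS [17] is a particularly simple example:
$$p_{t,a}\propto\exp\big(-N_{t-1,a}\,\mathsf{kl}(\hat\mu_{t-1,a},\hat\mu_{t-1,\max})\big).$$
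It is sub-UCB and has regret $O(\sqrt{\mu^*(1-\mu^*)KT\ln K}+K\ln T)$. Its asymptotic constant is at most $\sum_a\Delta_a/\mathsf{kl}(\mu_a,\mu^*)$. This equals $C^*$ for Bernoulli rewards, but can otherwise exceed it by any factor. The authors of [17] ask for a comparably convenient rule that closes the gap.

Is the loss due to the sampling formula or to the statistic? If more sums are allowed, which should be kept, and how many? The usual change of measure does not answer these questions, since it gives $C^*$ whatever the policy remembers. Moreover, even one exact sum carries information about the shape of a law. A non-integer sum, for example, rules out Bernoulli rewards.

**Our contributions.** We study policies of Maillard or index type (Definition 1) that use the sums of a feature map $\phi:[0,1]\to\mathbb R^d$.

- We prove a regret lower bound in which $\mathrm{KL}_{\inf}$ is replaced by a smaller divergence $\mathrm{KL}_\phi$ (Theorem 1). For $d=1$, no consistent policy of these types improves on the constant of KL-MS on any bounded instance. For moments, the bound answers a question of Honda and Takemura [14] within this class.
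- We attain the bound with an extension of KL-MS whose finite-time guarantees do not depend on $\phi$ or $d$ (Theorem 2).
- We find the number of sums needed for $(1+\varepsilon)$-optimality, with its sharp leading constant and explicit features (Theorem 3).
- We show that moments are far from the best features, and that no finite set of sums gives a bounded ratio to $C^*$ on all instances (Theorem 4).

| Sums kept per arm | Worst ratio to $C^*$ | Policy | Matching lower bound |
|---|---|---|---|
| $x$ | $\infty$ | KL-MS [17] | this paper |
| $x,\dots,x^d$ | $1+\Theta(d^{-2})$ (this paper) | DMED-M [14], $\phi$-MS | this paper |
| best $d$ features | $1+e^{-\pi\sqrt{2d}+O(\ln d)}$ (this paper) | $\phi$-MS | this paper |
| whole sample | $1$ | DMED [12] | [8] |

*Table 1: Asymptotic regret over instances with $\mu^*\le1-\eta$, for fixed $\eta$.*

## 2 Preliminaries

Let $K\ge2$, let $\mathcal P$ be the set of laws on $[0,1]$, and write $\nu g=\int g\,d\nu$. The empirical mean of arm $a$ after round $t$ is $\hat\mu_{t,a}$, and the largest one is $\hat\mu_{t,\max}$. The probability of $I_t=a$ given the past is $p_{t,a}$.

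Policies do not know the horizon, and they pull each arm once in the first $K$ rounds. A policy is *consistent* if $\mathrm{Reg}(T)=o(T^\alpha)$ for all $\alpha>0$ on every instance in $\mathcal P^K$. We regard the rewards as drawn in advance, one sequence per arm. Given this table and the past, $I_t$ still has law $p_t$.

We write $\mathsf{kl}$ for the binary KL divergence, $\dot\mu=\mu^*(1-\mu^*)$, and $\ln_+x=\ln(x\vee1)$. The symbol $\lesssim$ hides absolute constants only.

**Divergences.** For $v\in(0,1)$, $\mathrm{KL}_{\inf}(\nu,v)$ is the infimum of $\mathrm{KL}(\nu,\rho)$ over $\rho\in\mathcal P$ with mean above $v$. Put $D_\zeta(x)=1-x+\zeta x$. The dual formula of [12] reads
$$\mathrm{KL}_{\inf}(\nu,v)=\max_{0\le\lambda\le1}\int\ln\Big(1-\lambda\frac{x-v}{1-v}\Big)d\nu=\sup_{0<\zeta\le1}\int\ln\frac{D_\zeta(x)}{D_\zeta(v)}\,d\nu. \tag{1}$$
The second form comes from the decreasing substitution
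$$\lambda(\zeta)=\frac{(1-v)(1-\zeta)}{D_\zeta(v)}=1-\frac{\zeta}{D_\zeta(v)}. \tag{2}$$

**Feature maps.** A *feature map* is a continuous $\phi:[0,1]\to\mathbb R^d$ with $\phi_1(x)=x$ and with $1,\phi_1,\dots,\phi_d$ linearly independent. It is *Chebyshev* if no nonzero combination of these $d+1$ functions has more than $d$ zeros. The running sums are $S_{t,a}=\sum_{i\le t}\phi(y_i)\mathbf 1\{I_i=a\}$. Define $\mathcal M=\{\nu\phi:\nu\in\mathcal P\}$ and
$$\mathrm{KL}_\phi(\nu,v)=\inf\{\mathrm{KL}_{\inf}(\rho,v):\rho\in\mathcal P,\ \rho\phi=\nu\phi\}.$$
This depends on $\nu$ only through $m=\nu\phi$, so we also write $\mathrm{KL}_\phi(m,v)$. For $d=1$ and $m<v$ it equals $\mathsf{kl}(m,v)$ (Lemma 9). For $\eta\in(0,1)$, let
$$R_\eta(\phi)=\sup\Big\{\frac{\mathrm{KL}_{\inf}(\nu,v)}{\mathrm{KL}_\phi(\nu,v)}:\ \nu\phi_1<v\le1-\eta\Big\}.$$

**Definition 1.** A *$\phi$-policy* is a policy of one of the following two types. In both, $w_t(n,s,v)\ge0$ is measurable, nondecreasing in $t$ and nonincreasing in $v$.

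*Maillard type.* There is a nondecreasing sequence $1\le\kappa_t=t^{o(1)}$ such that, whenever $t>K$ and $\hat\mu_{t-1,a}<\hat\mu_{t-1,\max}$,
$$\kappa_t^{-1}w\le p_{t,a}\le\kappa_tw,\qquad w=w_t(N_{t-1,a},S_{t-1,a},\hat\mu_{t-1,\max}).$$

*Index type.* In each round $t>K$ the arms draw independent scores, and an arm with the highest score is pulled. An arm with count $n$ and sums $s$ scores above $v$ with probability $w_t(n,s,v)$. For all $0<v<v'<1$ we require:

- (I1) $\sup\{w_t(n,s,v'):n\ge\sqrt t,\ s/n\in\mathcal M,\ s_1/n\le v\}\to0$ as $t\to\infty$.
- (I2) $1-w_t(n,n\phi(v'),v)\le\beta_n$ for all $t,n$, for some summable sequence $1>\beta_1\ge\beta_2\ge\cdots$.

No continuity in $(n,s)$ is assumed. The first type includes Maillard sampling [7] and KL-MS, with $\kappa_t=K$. Conditions (I1) and (I2) say that scores respect well-estimated means. They hold for kl-UCB [9], UCB-V [3], and Thompson sampling with Gaussian or $\mathrm{Beta}(1+s_1,1+n-s_1)$ scores.

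## 3 Related Work

**Bandits with bounded rewards.** The constant $C^*$ is attained by DMED [12]. It is also attained by the randomized MED rule [13], as shown in [6]. Both use the full sample. Baudry et al. [5] give faster variants, some based on online portfolio updates. Their state is not a fixed set of sums, so our lower bound does not apply to them. KL-MS is extended to exponential families in [18]. Ramdas [19] characterizes the reward classes in which $C^*$ is attainable when memory is unrestricted.

**Policies based on moments.** The closest work is that of Honda and Takemura [14]. They introduce $\mathrm{KL}_\phi$ for $\phi=(x,\dots,x^d)$, give the corresponding regret upper bound for DMED-M, and find explicit formulas for $d\le3$. They prove that $\mathrm{KL}_\phi\to\mathrm{KL}_{\inf}$ as $d\to\infty$, without a rate. They leave open whether their constant is optimal for moment-based policies, and suggest that it may be under regularity conditions. Theorem 1 proves this under Definition 1, and Theorem 4 gives the rate.

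**Techniques.** Root-exponential rates in rational approximation go back to Newman [16], and Stahl [21] found sharp asymptotics for $x^\alpha$. Our nodes follow the tapered exponential clustering described in [22]. The link between Blaschke products and optimal linear information appears in [11]. Our upper bound on regret follows the decomposition in [17], with the probability transfer of [1, 7] and peeling as in [15]. It also uses the universal portfolio bound [10], applied to $\mathrm{KL}_{\inf}$ in [2].

## 4 Main Result

**The $\phi$-Maillard Sampling algorithm.** For $s_1/n<v<1$, set
$$J(n,s,v)=\max\big\{n\,\mathsf{kl}(s_1/n,v),\ \ n\,\mathrm{KL}_\phi(s/n,v)-3\ln(n+1)\big\}.$$
Set $J=0$ if $v\le s_1/n$, and $J=\infty$ if $s_1/n<v=1$.

> **Algorithm 1 ($\phi$-MS).** Pull each arm once. In each round $t>K$, draw $I_t$ from
> $$p_{t,a}\propto\exp\big(-J(N_{t-1,a},S_{t-1,a},\hat\mu_{t-1,\max})\big).$$

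This is a policy of Maillard type, and for $d=1$ it is KL-MS.

Our features are defined as follows. Let $\Lambda=\ln(1/\eta)$, let $L\ge10$, and put
$$f(\tau)=\pi^{-2}\min\{L,(L+\Lambda-\tau)_+\}.$$
The *nodes* $\tau_j$ are the points of $[-2\ln L,\,L+\Lambda]$ at which $\int_0^\tau f$ is an integer. Label them so that $\tau_1=0$, and set
$$\zeta_j=e^{-\tau_j},\qquad \phi_j(x)=\frac{x}{1-x+\zeta_jx}. \tag{3}$$
Up to scale, $\phi_j$ is the reward with its odds multiplied by $\zeta_j$. KL-MS uses only $\zeta_1=1$. The features have distinct poles, and any affine combination of them has a numerator of degree at most $d$. Hence this map is Chebyshev.

### 4.1 Main Regret Theorems

**Theorem 1 (Lower bound).** Run a consistent $\phi$-policy on an instance with $\mu^*<1$, and let $a$ be a suboptimal arm. If $\phi$ is Chebyshev, or if $\nu_a\phi$ is interior to $\mathcal M$, then
$$\liminf_{T\to\infty}\frac{\mathbb E N_{T,a}}{\ln T}\ge\frac1{\mathrm{KL}_\phi(\nu_a,\mu^*)}.$$

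The first condition covers the mean, the moments and (3). The second holds for every $\phi$ when $\nu_a$ has full support.

**Theorem 2 (Matching upper bound).** For every feature map, $\phi$-MS satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E N_{T,a}}{\ln T}\le\frac1{\mathrm{KL}_\phi(\nu_a,\mu^*)}$$
whenever $\mu_a<\mu^*<1$. On every instance and for all $T\ge2$,
$$\mathrm{Reg}(T)\lesssim\sum_{a:\Delta_a>0}\frac{\ln T}{\Delta_a},\qquad \mathrm{Reg}(T)\lesssim\sqrt{\dot\mu KT\ln K}+K\ln T.$$

Within Definition 1, then, the loss of KL-MS is entirely due to its statistic. We next optimize the statistic. Let $d(\varepsilon,\eta)$ be the least dimension of a feature map $\phi$ for which some consistent $\phi$-policy has $\limsup_T\mathrm{Reg}(T)/\ln T\le(1+\varepsilon)C^*$ on all instances with $\mu^*\le1-\eta$.

**Theorem 3 (Number of sums).** As $\varepsilon\to0$, uniformly in $\eta\in(0,1)$ and $K\ge2$,
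$$d(\varepsilon,\eta)=\Big(1+O\Big(\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}\Big)\Big)\frac1{2\pi^2}\ln\frac1\varepsilon\,\ln\frac1{\varepsilon\eta^2}.$$
The upper bound is attained by $\phi$-MS with the features (3).

In particular, no $\phi$-policy is asymptotically optimal for all bounded rewards. For fixed $\eta$, the best ratio available with $d$ sums is $1+e^{-\pi\sqrt{2d}+O(\ln d)}$. The proof also shows that $R_\eta(\phi)$ is exactly the best worst-case ratio available with a given $\phi$.

**Theorem 4 (Moments, and means near one).**

(a) For fixed $\eta$, $R_\eta(x,\dots,x^d)=1+\Theta(d^{-2})$ as $d\to\infty$.

(b) Every feature map of dimension $d$ has $R_\eta(\phi)\gtrsim\eta^{-1/(3d+9)}$.

## 5 Proof Sketch of Theorems 1 and 3

Suppose a policy pulls arm $a$ only about $c\ln T$ times. Then some state $(n,s)$, with $n$ at most about $c\ln T$, has weight at most $T^{-1+o(1)}$. We construct a single better law that reaches infinitely many such states *exactly*, each with probability about $e^{-n\mathrm{KL}_\phi}$. All but boundedly many rewards imitate the cheapest law with the right feature means. The remaining rewards fall on rare atoms chosen to cancel the rounding error. Since the policy then neglects the better arm for a long time, consistency forces $c\,\mathrm{KL}_\phi\ge1$.

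Theorem 3 thus becomes a question about $R_\eta(\phi)$. The sums (3) reveal the derivative of the objective in (1) at the points $\zeta_j$. A Schwarz lemma bounds the *relative* uncertainty between these points by a Blaschke product. Conversely, any $d$ features annihilate a nonzero signed measure of total mass zero on $d+2$ prescribed atoms. Inverting a Cauchy matrix shows that this measure changes (1) noticeably.

Both estimates are governed by the kernel $\ln\coth(|\tau|/4)$, whose integral is $\pi^2$. This is why the constants agree. Full proofs are in the appendices.

## 6 Conclusion

Among Maillard-type and index-type policies, KL-MS already has the best asymptotic regret that the empirical mean permits. Further sums close the gap to $C^*$ at a root-exponential rate, with the same finite-time guarantees up to absolute constants.

Our results have two limits. First, the lower bound relies on Definition 1. We do not claim it for arbitrary functions of all arms' counts and sums, or for policies with other memory. Continuity of $\phi$ also matters, since the sum of a feature with rationally independent values encodes the whole sample. Second, although the weights of $\phi$-MS are a fixed function of $d+2$ numbers, we have closed forms only for up to three moments, through [14]. Finding a comparably simple formula for the features (3) remains open.

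## A Proof of the Dimension Formula (Theorem 3)

We use two propositions, proved in Appendix D.

**Proposition 5.** For $L$ above an absolute constant, the features (3) satisfy $1-1/R_\eta(\phi)\lesssim L^3e^{-L}$.

**Proposition 6.** Suppose at least $d+2$ nodes satisfy $\tau_j\ge2$. If a feature map of dimension $d$ has $R_\eta(\phi)\le1+\varepsilon$, where $0<\varepsilon\le\frac12$, then $\varepsilon\ln(1/\varepsilon)\gtrsim L^{-3}e^{-L}$.

*Proof of Theorem 3.* We first show that a policy as in the definition of $d(\varepsilon,\eta)$ exists if and only if $R_\eta(\phi)\le1+\varepsilon$. Sufficiency is Theorem 2.

For necessity, take $\nu$ with mean below $v\le1-\eta$, and put $\nu_\gamma=(1-\gamma)\nu+\gamma\,\mathrm{Unif}[0,1]$ for small $\gamma>0$. Apply Theorem 1 to one arm $\delta_v$ and $K-1$ arms $\nu_\gamma$. This gives $\mathrm{KL}_{\inf}(\nu_\gamma,v)\le(1+\varepsilon)\mathrm{KL}_\phi(\nu_\gamma,v)$. Let $\gamma\to0$, using lower semicontinuity on the left, and convexity and boundedness on the right (Lemma 9).

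Now let $n_L=\int_0^\infty f=\pi^{-2}(L^2/2+L\Lambda)$. There are at most $n_L+O(L\ln L)$ nodes, and at least $n_L-O(L)$ of them satisfy $\tau_j\ge2$. Put $L_0=\ln(1/\varepsilon)$ and take $\varepsilon$ below an absolute constant.

- For $L=L_0+4\ln L_0$, Proposition 5 gives $R_\eta(\phi)\le1+\varepsilon$. Hence $d(\varepsilon,\eta)\le n_L+O(L\ln L)$.
- For $L=L_0-5\ln L_0$, the conclusion of Proposition 6 is false. Hence $d(\varepsilon,\eta)\ge n_L-O(L)$.

Both bounds equal $(1+O(\ln L_0/L_0))\,n_{L_0}$, uniformly in $\Lambda$. Finally, $n_{L_0}=\frac1{2\pi^2}\ln\frac1\varepsilon\ln\frac1{\varepsilon\eta^2}$. ∎

## B Full Proof of Theorem 1

### B.1 Reaching prescribed sums exactly

**Lemma 7.** Let $m$ be interior to $\mathcal M$, let $v\in(0,1)$ and let $\delta>0$. Let $n_1<n_2<\cdots$ be positive integers, and let $s_j\in\mathbb R^d$ satisfy $s_j/n_j\to m$. Then there is $\nu'\in\mathcal P$ with mean above $v$ such that, for i.i.d. $X_i\sim\nu'$ and all large $j$,
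$$\mathbb P\Big(\sum_{i\le n_j}\phi(X_i)=s_j\Big)\ge e^{-n_j(\mathrm{KL}_\phi(m,v)+\delta)}.$$

*Proof.* Choose $\rho,\rho'\in\mathcal P$ with
$$\rho\phi=m,\qquad\rho'\phi_1>v,\qquad\mathrm{KL}(\rho,\rho')<\mathrm{KL}_\phi(m,v)+\delta/2. \tag{4}$$

*Finite support.* Let $g=d\rho/d\rho'$. The mean of an integrable random vector lies in the convex hull of its range. Hence some finitely supported law $\tilde\rho'$ gives $(x,g,g\phi,g\ln g)$ the same integral as $\rho'$ does. The pair $(g\tilde\rho',\tilde\rho')$ satisfies (4), so we may assume both laws are finitely supported.

*Spanning support.* Take $d+1$ points whose images under $\phi$ are affinely independent. Since $m$ is interior, some finitely supported law $\rho_0$ with $\rho_0\phi=m$ charges all of them. Mix the same small proportion of $\rho_0$ into $\rho$ and $\rho'$. This preserves (4), by convexity of KL. Now $A=\operatorname{supp}\rho$ is finite and $\phi(A)$ affinely spans $\mathbb R^d$.

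*Correcting the sum.* By [4, Theorem 3], if a compact connected subset of $\mathbb R^d$ lies in no affine hyperplane, then its $d$-fold sumset has nonempty interior. Apply this to $\phi([0,1])$ and add further copies. For some $k$, the $k$-fold sumset contains a closed ball of radius $\sum_{x\in A}\|\phi(x)\|$. Let $z$ be its center.

We have $(s_j-z)/(n_j-k)\to m$. By the spanning property, for large $j$ there are laws $\rho_j\to\rho$ on $A$ with $(n_j-k)\rho_j\phi=s_j-z$. Round each $(n_j-k)\rho_j(x)$ by at most one, to nonnegative integers $n_j(x)$ with total $n_j-k$. Then $s_j-\sum_xn_j(x)\phi(x)$ lies in the ball. So there are $x_{j,1},\dots,x_{j,k}\in[0,1]$ with
$$s_j=\sum_{x\in A}n_j(x)\phi(x)+\sum_{i\le k}\phi(x_{j,i}).$$

*The law.* Define $x_{j,i}$ arbitrarily for the finitely many small $j$, and put
$$\nu'=(1-\gamma)\rho'+\gamma\sum_{j\ge1}\frac1{kj(j+1)}\sum_{i\le k}\delta_{x_{j,i}}.$$
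Choose $\gamma>0$ so small that the mean exceeds $v$ and $-\ln(1-\gamma)<\delta/4$.

The sum equals $s_j$ if the first $k$ draws are $x_{j,1},\dots,x_{j,k}$ and the others have empirical law $\hat\rho_j=n_j(\cdot)/(n_j-k)$. By the method of types, this has probability at least
$$\Big(\frac\gamma{kj(j+1)}\Big)^k(1-\gamma)^{n_j}(n_j+1)^{-|A|}e^{-n_j\mathrm{KL}(\hat\rho_j,\rho')}.$$
Since $j\le n_j$ and $\mathrm{KL}(\hat\rho_j,\rho')\to\mathrm{KL}(\rho,\rho')$, the claim follows. ∎

### B.2 Proof of Theorem 1

Let $m=\nu_a\phi$.

**Boundary points.** If $m$ is on the boundary of $\mathcal M$, a supporting hyperplane gives a nonzero combination $g\ge0$ of $1,\phi_1,\dots,\phi_d$ with $\nu_ag=0$. This is impossible if $\nu_a$ has full support. If $\phi$ is Chebyshev, every $\rho$ with $\rho\phi=m$ lives on the at most $d$ zeros of $g$. The vectors $(1,\phi(x))$ at these zeros are linearly independent, so $\rho=\nu_a$. Then $\mathrm{KL}_\phi=\mathrm{KL}_{\inf}$ at $\nu_a$, and the claim is the bound of [8].

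Assume from now on that $m$ is interior and that $c=\liminf_T\mathbb EN_{T,a}/\ln T$ is finite. Fix $\mu^*<v_0<v<v'<1$ and $\delta\in(0,1)$.

**Step 1: every arm is pulled infinitely often.** Suppose arm $b$ is pulled at most $n$ times in total with probability $q>0$. Replace $\nu_b$ by $\gamma\nu_b+(1-\gamma)\delta_1$, with $\gamma>0$ so small that $b$ becomes the unique best arm. The same event now has probability at least $\gamma^nq$, which contradicts consistency. Hence, almost surely, all counts diverge and all empirical feature means converge to their expectations.

**Step 2: states of small weight.** Let $T\to\infty$ along a sequence attaining $c$. Let $t$ be an independent uniform integer in $(T/2,T]$. By Step 1, $N_{t-1,a}\to\infty$ and $S_{t-1,a}/N_{t-1,a}\to m$ in probability. Also $\mathbb Ep_{t,a}\le2\mathbb EN_{T,a}/T$. So, with probability tending to one,
$$\hat\mu_{t-1,a}<\hat\mu_{t-1,\max}\le v_0,\qquad p_{t,a}\le(\ln T)^2/T.$$

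Write $w=w_t(N_{t-1,a},S_{t-1,a},v)$. For Maillard type, $w\le\kappa_Tp_{t,a}$ on this event.

For index type, let $q_t$ be the conditional probability, given the past, that some score exceeds $v$. Then $p_{t,a}\ge w(1-q_t)$. If a score exceeds $v$, then either the pulled arm has count below $\sqrt T$, or an arm with count at least $\sqrt T$ scores above $v$. The first event has probability at most $2K(\sqrt T+1)/T$. The second has probability $o(1)$, by (I1) applied to $v_0<v$. Thus $\mathbb Eq_t\to0$, and $w\le2p_{t,a}$ with probability tending to one.

Finally, by Markov's inequality, $N_{T,a}\le(c+\delta)\ln T$ with probability at least $\delta/(c+\delta)-o(1)$. All these events therefore intersect. We obtain deterministic $T_j\to\infty$, $t_j\in(T_j/2,T_j]$, strictly increasing $n_j$, and $s_j$ with
$$n_j\le(c+\delta)\ln T_j,\qquad s_j/n_j\to m,\qquad \omega_j:=w_{t_j}(n_j,s_j,v)\le T_j^{-1+o(1)}.$$

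**Step 3: a neglected best arm.** Take $\nu'$ from Lemma 7 with threshold $v'$. Consider the instance in which arm $a$ has law $\nu'$ and every other arm has law $\delta_{v'}$. Let $T_j'=\lfloor T_j^{1-\delta}\rfloor$, which is at most $t_j$ for large $j$.

Condition on a reward table in which the features of the first $n_j$ rewards of arm $a$ sum to $s_j$. While arm $a$ has count $n_j$, its empirical mean is below $v$ and $\hat\mu_{\max}=v'$. We bound the probability that it receives no further pull by round $T_j'$.

For Maillard type, it is pulled with probability at most $\kappa_{T_j}\omega_j$ in each such round. The probability of no further pull is therefore at least $1-T_j^{-\delta+o(1)}$.

For index type, consider the $i$-th such round. Some competitor has count at least $\lceil i/(K-1)\rceil$. Arm $a$ is not pulled if that competitor scores above $v$ and arm $a$ does not. By (I2), the probability of no further pull is at least $(1-\omega_j)^{T_j'}\prod_n(1-\beta_n)^{K-1}$.

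Both bounds stay away from zero. Lemma 7 now shows that, on this fixed instance,
$$\mathrm{Reg}(T_j')\ge T_j^{\,1-\delta-(c+\delta)(\mathrm{KL}_\phi(m,v')+\delta)-o(1)}.$$
Consistency forces $1-\delta\le(c+\delta)(\mathrm{KL}_\phi(m,v')+\delta)$. Let $\delta\to0$ and $v'\downarrow\mu^*$, using Lemma 9. ∎

## C Proof of Theorem 2

Let arm 1 be optimal. Fix $v\in(\mu_a,\mu^*)$ and $c>0$. Let $J_{b,n}$ be the value of $J(n,\cdot,v)$ on the first $n$ rewards of arm $b$. Let $\hat\nu_k$ and $\bar x_k$ be the empirical law and mean of the first $k$ rewards $X_1,\dots,X_k$ of arm 1. Put $W_k=\mathbf 1\{\bar x_k<v\}e^{J_{1,k}}$.

### C.1 Decomposing the pulls

We claim that
$$\mathbb EN_{T,a}\le2+\frac{1+\ln_+(Tc)}c+\sum_{n\ge1}\mathbb P(J_{a,n}<nc)+\mathbb E\Big[T\wedge\sum_{k\le T}W_k\Big]. \tag{5}$$
Let $u=\lceil\ln_+(Tc)/c\rceil$. A pull after the first, made at count $n$, falls in at least one of four cases.

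1. $n<u$. There are at most $u$ such pulls.
2. $J_{a,n}<nc$. There is at most one pull for each such $n$.
3. $n\ge u$, $J_{a,n}\ge nc$ and $\hat\mu_{t-1,\max}\ge v$. The normalizer is at least one, so $p_{t,a}\le e^{-uc}\le1/(Tc)$. These pulls contribute at most $1/c$.
4. $\hat\mu_{t-1,\max}<v$. If $N_{t-1,1}=k$, then $p_{t,a}\le W_kp_{t,1}$. Given the reward table, $\sum_tp_{t,1}\mathbf 1\{N_{t-1,1}=k\}$ has expectation at most one. So these pulls have conditional expectation at most $T\wedge\sum_{k\le T}W_k$.

This proves (5).

### C.2 Underestimation of the optimal arm

For any finite $h$ with $0<h\le\mathsf{kl}(v,\mu^*)$, we show that
$$\sum_k\mathbb EW_k<\infty,\qquad\mathbb E\Big[T\wedge\sum_{k\le T}W_k\Big]\lesssim1+\frac{1+\ln_+(Th)}h. \tag{6}$$
If $\mu^*=1$, then $W_k=0$. Otherwise $W_k\le W_k'+W_k''$, where
$$W_k'=\mathbf 1\{\bar x_k<v\}e^{k\,\mathsf{kl}(\bar x_k,v)},\qquad W_k''=(k+1)^{-3}e^{k\,\mathrm{KL}_{\inf}(\hat\nu_k,v)}.$$

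**The term $W''$.** The variables $Z_i=(1-X_i)/(1-v)$ are independent and nonnegative, with means at most one. Let $e_j$ be the average of their products over the $j$-element subsets of $[k]$. For $\lambda\in[0,1]$,
$$\prod_{i\le k}(1-\lambda+\lambda Z_i)=\sum_{j=0}^k\binom kj\lambda^j(1-\lambda)^{k-j}e_j\le\sum_{j=0}^ke_j.$$
Each $e_j$ has mean at most one. By (1), $\sum_k\mathbb EW_k''\le\sum_{k\ge1}(k+1)^{-2}<1$.

**The term $W'$.** We use the maximal Chernoff inequality [15, 17]:
$$\mathbb P\big(\exists k\ge n:\ \bar x_k<\mu^*,\ \mathsf{kl}(\bar x_k,\mu^*)\ge z\big)\le e^{-nz}.$$
For $x\le v$ we have $\mathsf{kl}(x,\mu^*)\ge\mathsf{kl}(x,v)+h$. Hence, for $M\ge1$,
$$\mathbb P(W_k'\ge M)\le\frac{e^{-kh}}M,\qquad\mathbb P\Big(\max_{n\le k<2n}W_k'\ge M\Big)\le\frac{e^{-nh}}{\sqrt M}.$$
Since $W_k'\notin(0,1)$, the first bound gives $\mathbb E[W_k'\wedge M]\le e^{-kh}(1+\ln M)$. As $W'_k\le(1-v)^{-k}$, the first part of (6) follows.

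For the second part, truncate each block $[n,2n)$, where $n=2^j\le T$, at $M=(T/n)^2$. Charge $T$ if a truncation level is exceeded. This gives
$$\mathbb E\Big[T\wedge\sum_{k\le T}W_k'\Big]\le2\sum_{n=2^j\le T}ne^{-nh}\big(1+\ln(T/n)\big).$$
With $x=nh$, we have $\ln(T/n)\le\ln_+(Th)+\ln_+(1/x)$. The sum of $xe^{-x}(1+\ln_+(1/x))$ along any geometric progression of ratio 2 is at most an absolute constant. This proves (6).

### C.3 Conclusion

**Asymptotic bound.** Take $0<c<\mathrm{KL}_\phi(\nu_a,v)$. By lower semicontinuity, for large $n$ the event $J_{a,n}<nc$ requires the empirical feature mean to leave a fixed neighborhood of $\nu_a\phi$. By Hoeffding's inequality, the series in (5) converges. So (5) and (6) give $\limsup_T\mathbb EN_{T,a}/\ln T\le1/c$. Let $c\uparrow\mathrm{KL}_\phi(\nu_a,v)$, and then $v\uparrow\mu^*$.

**Finite-time bounds.** Take $v=\mu^*-\Delta_a/3$ and $c=h=\Delta_a^2/(18(\dot\mu+\Delta_a))<1$. We have $\mathsf{kl}(x,y)=\int_x^y\frac{z-x}{z(1-z)}dz$, and $z(1-z)\le\dot\mu+\Delta_a$ on $[\mu_a,\mu^*]$. So $\mathsf{kl}(x,y)\ge c$ for points of this interval at distance $\Delta_a/3$.

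Thus $J_{a,n}<nc$ requires an empirical mean above $\mu_a+\Delta_a/3$, which has probability at most $e^{-nc}$. By (5) and (6),
$$\Delta_a\mathbb EN_{T,a}\lesssim\Big(1+\frac{\dot\mu}{\Delta_a}\Big)\ln\Big(e^2\vee\frac{T\Delta_a^2}{\dot\mu+\Delta_a}\Big).$$
This gives the first regret bound, and also the second when $\dot\mu=0$.

If $\dot\mu>0$, let $\Delta=\sqrt{\dot\mu K\ln K/T}$. Arms with $\Delta_a\le\Delta$ cost at most $T\Delta$ in total. The function $x^{-1}\ln(e^2\vee Tx^2/\dot\mu)$ is decreasing, so each other arm costs $\lesssim\ln T+(\dot\mu/\Delta)\ln K$. Summing completes the proof. ∎

## D Bounding the Ratio $R_\eta(\phi)$

The derivative in $\lambda$ of the concave objective in (1), evaluated at $\lambda(\zeta)$, is
$$H_\nu(\zeta)=\frac{D_\zeta(v)}{1-v}\int\frac{v-x}{D_\zeta(x)}d\nu=\frac{D_\zeta(v)}{1-v}\Big(v-D_\zeta(v)\int\frac{x}{D_\zeta(x)}d\nu\Big). \tag{7}$$
Therefore $\mathrm{KL}_{\inf}(\nu,v)=\int_0^1H_\nu(\zeta)_+\,d\lambda$, with $\zeta$ and $\lambda$ related by (2). We use (7) to define $H_\nu$ for all $\zeta>0$. For any $\zeta_i>0$, direct calculation gives
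$$H_\nu(\zeta)-H_\nu(\zeta_i)=(\zeta-\zeta_i)G_\nu(\zeta),\qquad G_\nu(\zeta)=\int\frac{(v-x)^2}{(1-v)D_{\zeta_i}(x)D_\zeta(x)}\,d\nu. \tag{8}$$
In particular, $H_\nu$ is nondecreasing and concave in $\zeta$.

### D.1 Upper bound (Proposition 5)

Let $\rho\phi=\nu\phi$, with common mean below $v\le1-\eta$. By (7), $H_\rho(\zeta_j)=H_\nu(\zeta_j)$ for every $j$. Put
$$\zeta_*=\inf\{\zeta>0:H_\nu(\zeta)>0\}<1,\qquad\lambda_*=\lambda(\zeta_*).$$
Fix $i$ with $\zeta_i\in(\zeta_*,1]$, and let
$$B_i(\zeta)=\prod_{j\ne i}\Big|\frac{\sqrt\zeta-\sqrt{\zeta_j}}{\sqrt\zeta+\sqrt{\zeta_j}}\Big|.$$

**Step 1: relative interpolation error.** The functions $G_\nu$ and $G_\rho$ are analytic on $\Omega=\mathbb C\setminus(-\infty,0]$. If $\arg\zeta=\alpha\in[0,\pi)$, every $1/D_\zeta(x)$ has argument in $[-\alpha,0]$. So $G_\nu$ and $G_\rho$ are nonzero, with arguments in that interval. The lower half-plane is symmetric.

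Hence $G_\rho/G_\nu$ maps $\Omega$ into $\Omega$, and
$$\Theta=\frac{\sqrt{G_\rho/G_\nu}-1}{\sqrt{G_\rho/G_\nu}+1}$$
is analytic with $|\Theta|<1$. It vanishes at each $\zeta_j$ with $j\ne i$. The Schwarz lemma in the half-plane $\operatorname{Re}\sqrt\zeta>0$ gives $|\Theta|\le B_i$.

For real $\zeta>0$ with $B_i(\zeta)\le1/6$, it follows that $|G_\rho/G_\nu-1|=4|\Theta|/(1-\Theta)^2\le6B_i$. By (8), for $\zeta\in(\zeta_*,1]$,
$$H_\nu(\zeta)-H_\rho(\zeta)_+\le6B_i(\zeta)H_\nu(\zeta\vee\zeta_i).$$
This is trivially true when $B_i(\zeta)>1/6$ as well. Integrating,
$$\mathrm{KL}_{\inf}(\nu,v)-\mathrm{KL}_{\inf}(\rho,v)\le6\int_0^{\lambda_*}B_i(\zeta)H_\nu(\zeta\vee\zeta_i)\,d\lambda. \tag{9}$$

**Step 2: comparison with $\mathrm{KL}_{\inf}$.** Let $\zeta'=(\zeta_*+\zeta_i)/2$ and $q=D_{\zeta_i}(v)/D_{\zeta_*}(v)$. Concavity gives $H_\nu(\zeta')\ge H_\nu(\zeta_i)/2$, and (2) gives $\lambda(\zeta')\ge\lambda_*/(2q)$. Since $\mathrm{KL}_{\inf}(\nu,v)\ge\lambda(\zeta')H_\nu(\zeta')$, we obtain
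$$\lambda_*H_\nu(\zeta_i)\le4q\,\mathrm{KL}_{\inf}(\nu,v). \tag{10}$$

**Step 3: choosing the node.** Let $D=D_{\zeta_*}(v)$. Then $D\in[\eta,1)$ and $D>\zeta_*$. The nodes in $[0,\Lambda]$ are the multiples of $\pi^2/L<1$. So we can choose $\zeta_i\in[D,1\wedge eD]$, which gives $q\le1+e<4$.

By Lemma 10(a), $B_i(\zeta)\le\varepsilon_0(1\vee\eta/\zeta)$, where $\varepsilon_0=CL^2e^{-L}\le1$ for an absolute constant $C\ge1$ and large $L$. The part of (9) with $\zeta\ge\zeta_i$ is thus at most $6\varepsilon_0\mathrm{KL}_{\inf}(\nu,v)$.

For the rest, $D_\zeta(v)\ge\zeta\vee\eta$ and (2) give $B_i\le1\wedge\frac{\varepsilon_0}{1-\lambda}$. This bound increases with $\lambda$. Its average on $[0,\lambda_*]$ is therefore at most its average on $[0,1]$, which is $\varepsilon_0(1+\ln(1/\varepsilon_0))$. By (10), the right side of (9) is $\lesssim L^3e^{-L}\,\mathrm{KL}_{\inf}(\nu,v)$. Taking the infimum over $\rho$ proves the proposition. ∎

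### D.2 Lower bound (Proposition 6)

From here on, $v=1-\eta$. For $\zeta\in(0,1)$, put
$$r(x)=\frac{D_\zeta(v)}{D_\zeta(x)},\qquad\psi_\zeta=\ln_+(1/r)+2(r-1)_+.$$
We have $r-1=(1-\zeta)(x-v)/D_\zeta(x)$ and $1/r-1=(1-\zeta)(v-x)/D_\zeta(v)$. Hence
$$\psi_\zeta(x)\le\frac{2\eta}{D_\zeta(x)}+\ln\Big(1+\frac{1-x}{\zeta\vee\eta}\Big). \tag{11}$$

**Lemma 8.** Suppose $R_\eta(\phi)\le1+\varepsilon$ for some $\varepsilon\ge0$. Let $\theta=\theta_+-\theta_-$ be a nonzero finite signed measure on $[0,1]$ with total mass zero and $\theta\phi=0$. Then, for all $\zeta\in(0,1)$,
$$U(\zeta):=\int\ln D_\zeta\,d\theta\le\varepsilon\int\psi_\zeta\,d\theta_-,\qquad|U(\zeta)|\le\varepsilon\int\psi_\zeta\,d|\theta|.$$

*Proof.* Let $E=\int(r-1)d\theta_-$. If $E\le0$, take $x_0=1$, where $r>1$. Otherwise take $x_0<v$ with $r(x_0)\in[\frac12,1)$. The positive measures
$$\sigma_\pm=\theta_\pm+\frac{E}{1-r(x_0)}\delta_{x_0}$$
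have the same mass $M$ and the same integral of $\phi$.

Also $\int(r-1)d\sigma_-=0$, which says that $H_{\sigma_-/M}(\zeta)=0$. So $\zeta$ attains the supremum in (1), and
$$V:=M\,\mathrm{KL}_{\inf}(\sigma_-/M,v)=\int\ln(1/r)\,d\sigma_-\le\int\ln_+(1/r)\,d\theta_-+2E_+\le\int\psi_\zeta\,d\theta_-.$$
Using the same $\zeta$ for $\sigma_+$ gives
$$V+U(\zeta)\le M\,\mathrm{KL}_{\inf}(\sigma_+/M,v)\le(1+\varepsilon)V.$$
This is the first claim. Applying it to $-\theta$ as well gives the second. ∎

*Proof of Proposition 6.* All indices now run over the nodes with $\tau_k\ge2$. Write $\bar\zeta_k=\zeta_k\vee\eta$, and place atoms at $x_k=1/(1+\zeta_k)$. There are at least $d+2$ atoms, so some nonzero $\theta=\sum_kc_k\delta_{x_k}$ has mass zero and $\theta\phi=0$. Normalize it so that $\max_k|c_k|\bar\zeta_k^{1/2}=1$. Define
$$z_{ik}=\frac\eta{\zeta_i+\zeta_k}+\ln\Big(1+\frac{\zeta_k}{\bar\zeta_i}\Big),\qquad Z_i=\sum_k|c_k|z_{ik},\qquad Y_i=\sum_k\frac{c_k\zeta_k}{\zeta_i+\zeta_k}.$$

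**Step 1: each $Y_i$ is small.** Let $g(u)=U(\zeta_ie^u)$. We have $D_\zeta(x_k)=(\zeta+\zeta_k)/(1+\zeta_k)$ and $1-x_k\le\zeta_k$. So Lemma 8 and (11) give $|g|\lesssim\varepsilon Z_i$ on $[-1,1]$.

The function $g$ extends analytically to the unit disc, where $\operatorname{Re}e^u>0$. Because $\sum_kc_k=0$,
$$g'(u)=-\sum_k\frac{c_k\zeta_k}{\zeta_ie^u+\zeta_k}.$$
On the disc, $|\zeta_ie^u+\zeta_k|\ge(\zeta_i+\zeta_k)/(2e)$.

Moreover, $\zeta_k/(\zeta_i+\zeta_k)\le2z_{ik}$. This is clear if $\zeta_k\le\eta$. Otherwise the left side is at most $2\zeta_k/(\bar\zeta_i+\zeta_k)\le2\ln(1+\zeta_k/\bar\zeta_i)$. So $|g'|\lesssim Z_i$ on the disc, and hence $|g|\lesssim Z_i$ there. Lemma 11 gives
$$|Y_i|=|g'(0)|\lesssim\varepsilon\ln(1/\varepsilon)Z_i.$$

**Step 2: inversion.** The inverse of the Cauchy matrix $(1/(\zeta_i+\zeta_k))$ has entries of absolute value [20]
$$\frac{4\zeta_i\zeta_jA_iA_j}{\zeta_i+\zeta_j},\qquad A_i=\prod_{k\ne i}\frac{\zeta_i+\zeta_k}{|\zeta_i-\zeta_k|}.$$
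Omitting nodes only decreases $A_i$, so Lemma 10(b) gives $A_i\lesssim e^{L/2}(\zeta_i/\bar\zeta_i)^{1/2}$. Therefore
$$|c_j|\bar\zeta_j^{1/2}\lesssim e^L\varepsilon\ln\frac1\varepsilon\ \sum_i\frac{\sqrt{\zeta_i\zeta_j}}{\zeta_i+\zeta_j}\cdot\frac{\zeta_iZ_i}{\bar\zeta_i^{1/2}}. \tag{12}$$

**Step 3: summation.** Each unit interval contains at most $L$ nodes, and at most $L^2$ nodes exceed $\Lambda$. By the normalization,
$$\frac{\zeta_iZ_i}{\bar\zeta_i^{1/2}}\le\sum_k\Big[\frac\eta{(\bar\zeta_i\bar\zeta_k)^{1/2}}+\Big(\frac{\bar\zeta_i}{\bar\zeta_k}\Big)^{1/2}\ln\Big(1+\frac{\bar\zeta_k}{\bar\zeta_i}\Big)\Big]\lesssim\sum_ke^{-|\ln(\bar\zeta_i/\bar\zeta_k)|/4}\lesssim L^2.$$
Also $\sum_i\sqrt{\zeta_i\zeta_j}/(\zeta_i+\zeta_j)\le\sum_ie^{-|\tau_i-\tau_j|/2}\lesssim L$. Maximizing (12) over $j$ gives $1\lesssim L^3e^L\varepsilon\ln(1/\varepsilon)$. ∎

### D.3 Proof of Theorem 4

**(a), upper bound.** Let $d\ge2$ and take $\nu,\rho,v$ as in D.1, now with $d$ equal moments. We have $x/D_\zeta(x)=\sum_{k\ge0}(1-\zeta)^kx^{k+1}$ near $\zeta=1$. So $H_\nu-H_\rho$ vanishes to order at least $d$ there.

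Repeat Steps 1 and 2 of D.1 with $\zeta_i=1$. Now $\Theta$ has a zero of order at least $d-1$ at $1$, so (9) holds with
$$B_i(\zeta)=\Big(\frac{1-\sqrt\zeta}{1+\sqrt\zeta}\Big)^{d-1}\le e^{-2(d-1)\sqrt{\eta(1-\lambda)}}.$$
The last expression increases with $\lambda$, and its integral over $[0,1]$ is at most $1/(2\eta(d-1)^2)$. Since $q\le1/\eta$, (9) and (10) give
$$1-1/R_\eta(\phi)\le\frac{12}{\eta^2(d-1)^2}.$$

**(a), lower bound.** Let $n=d+1$. Let $\theta$ be the image of $\cos(n\omega)\,d\omega/\pi$ on $[0,\pi]$ under $x=(1+\cos\omega)/2$. It annihilates all polynomials of degree at most $d$.

Take $\zeta=n^{-2}$ and $b=(n-1)/(n+1)$. Then $D_\zeta(x)=\frac14(1+1/n)^2|1-be^{\mathrm i\omega}|^2$. The Fourier series of the logarithm gives $|U(\zeta)|=b^n/n\ge1/(9n)$. Also $\frac1\pi\int_0^\pi D_\zeta^{-1}d\omega=n$. By Lemma 8 and (11),
$$R_\eta(\phi)-1\ge\frac1{9n\,(2\eta n+\ln(1+1/\eta))}.$$

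**(b).** Let $\gamma=\eta^{1/(d+3)}$. We may assume that $\gamma\le1/4$, since $R_\eta\ge1$, and that $R_\eta(\phi)$ is finite. Choose a nonzero $\theta=\sum_{k=1}^{d+2}c_k\delta_{v-\gamma^k}$ with mass zero and $\theta\phi=0$. Let $j$ maximize $|c_j|\gamma^{j/2}$, and scale so that $c_j=1$.

As $\zeta$ ranges over $(0,1)$, the quantity $(1-\zeta)/D_\zeta(v)$ ranges over $(0,1/\eta)$. Choose $\zeta$ to make it $\gamma^{-j}$. At the $k$-th atom, $\psi_\zeta=\ln(1/r)=\ln(1+\gamma^{k-j})$. Put
$$\Sigma=\sum_{k\ne j}\gamma^{(j-k)/2}\ln(1+\gamma^{k-j})\lesssim\sqrt\gamma\ln(1/\gamma)\lesssim\gamma^{1/3}.$$
The first inequality of Lemma 8 gives $\ln2-\Sigma\le(R_\eta(\phi)-1)\Sigma$. Hence $R_\eta(\phi)\ge\ln2/\Sigma\gtrsim\eta^{-1/(3d+9)}$. ∎

## E Auxiliary Lemmas

**Lemma 9.** For $v\in(0,1)$, the functions $\mathrm{KL}_{\inf}(\cdot,v)$ on $\mathcal P$ and $\mathrm{KL}_\phi(\cdot,v)$ on $\mathcal M$ are convex, lower semicontinuous and at most $\ln\frac1{1-v}$. Both are continuous and nondecreasing in $v$. If $\nu$ has mean $\mu<v$, then $\mathrm{KL}_\phi(\nu,v)\ge\mathsf{kl}(\mu,v)$, with equality when $d=1$.

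*Proof.* By (1), $\mathrm{KL}_{\inf}(\cdot,v)$ is a supremum of weakly continuous linear functionals, each at most $\ln\frac1{1-v}$. Raising $v$ to $v'$ increases each of them by an amount in $[0,\ln\frac{1-v}{1-v'}]$. These properties pass to $\mathrm{KL}_\phi$, using weak compactness of $\mathcal P$ for lower semicontinuity.

Finally, $\ln D_\zeta$ is concave in $x$. So among laws with mean $\mu$, the Bernoulli law minimizes (1), and its value is $\mathsf{kl}(\mu,v)$. ∎

**Lemma 10.** For the nodes of Section 4 and every $i$:

(a) $B_i(\zeta)\lesssim L^2e^{-L}(1\vee\eta/\zeta)$ for $0<\zeta\le1$.

(b) $\displaystyle\prod_{k\ne i}\frac{\zeta_i+\zeta_k}{|\zeta_i-\zeta_k|}\lesssim e^{L/2}\Big(\frac{\zeta_i}{\zeta_i\vee\eta}\Big)^{1/2}$.

*Proof.* Let
$$\ell(x)=\ln\coth(|x|/4)=2\sum_{k\text{ odd}}\frac{e^{-k|x|/2}}k.$$
Then $\int\ell=\pi^2$ and $\int|x|\ell(x)\,dx<\infty$. Since $f$ is $\pi^{-2}$-Lipschitz,
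$$\int\ell(\tau-\sigma)f(\sigma)\,d\sigma=\pi^2f(\tau)+O(1),\qquad\int\ell(2(\tau-\sigma))f(\sigma)\,d\sigma=\frac{\pi^2}2f(\tau)+O(1).$$

(a) Write $\zeta=e^{-\tau}$ with $\tau\ge0$, so that $-\ln B_i(\zeta)=\sum_{j\ne i}\ell(\tau-\tau_j)$. Let $\tilde f=f\mathbf 1_{[-2\ln L,\infty)}$ and $\tilde\ell=\ell\wedge\ln L$. Every open interval $I$ contains at least $\int_I\tilde f-2$ nodes other than $\tau_i$. Apply this to the intervals $\{\sigma:\ell(\tau-\sigma)>y\}$ and integrate over $y\in(0,\ln L)$:
$$-\ln B_i(\zeta)\ge\int\tilde\ell(\tau-\sigma)\tilde f(\sigma)\,d\sigma-2\ln L.$$
Both $\int(\ell-\tilde\ell)$ and $\int_{2\ln L}^\infty\ell$ are $O(1/L)$, and $f\le L$. So removing the tildes changes the integral by $O(1)$. It remains to note that $\pi^2f(\tau)\ge L-(\tau-\Lambda)_+$.

(b) The logarithm of the product is $\sum_{k\ne i}\ell(2(\tau_i-\tau_k))$. For each $k\ne i$, take the interval between $\tau_k$ and the adjacent node in the direction of $\tau_i$. These intervals have disjoint interiors and $f$-mass one. On each of them, $\ell(2(\tau_i-\cdot))$ is at least its value at $\tau_k$. The sum is therefore at most
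$$\frac{\pi^2}2f(\tau_i)+O(1)=\frac12\big(L-(\tau_i-\Lambda)_+\big)+O(1).\qquad∎$$

**Lemma 11.** Let $g$ be analytic on the unit disc with $|g|\le1$. Suppose $g$ is real on $(-1,1)$, with $|g|\le\varepsilon\le\frac12$ there. Then $|g'(0)|\le4\varepsilon\lceil\log_2(1/\varepsilon)\rceil$.

*Proof.* Let $P$ be the Taylor polynomial of $g$ of degree $k=\lceil\log_2(1/\varepsilon)\rceil$. All Taylor coefficients have modulus at most one. So $|g-P|\le2^{-k}\le\varepsilon$ on $[-\frac12,\frac12]$, and $|P|\le2\varepsilon$ there. Bernstein's inequality at the midpoint of this interval gives $|g'(0)|=|P'(0)|\le2k\cdot2\varepsilon$. ∎
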